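# On the near-optimality of the quasi-Newton least squares method for linear systems with hidden low-rank changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a long sequence of nonsingular $n\times n$ linear systems, each differing from its predecessor by an unknown change of rank at most $r$. The systems are accessible only through residual evaluations, without transposes. Arithmetic is exact and only evaluations are counted. We prove that the quasi-Newton least squares method, with reuse of earlier secant columns and a null-vector step when its Jacobian is singular, solves the systems exactly with at most $1+r(2+\log_2(n/r))$ evaluations per system in the long run. The inverse least squares method obeys the same bound barring stagnation. Conversely, every method that returns exact solutions, even a randomized one, needs $\Omega(r\log(2n/r))$ evaluations per system in the worst case. The two bounds agree within a factor $2+o(1)$ as $n/r\to\infty$. For changes that also contain a full-rank drift of suitably bounded nuclear norm, a different, randomized method reaches a prescribed tolerance with polylogarithmic overhead.

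**Key words.** quasi-Newton method, least squares, sequences of linear systems, recycling, transpose-free method, matrix-vector complexity

**AMS subject classifications.** 65F10, 65Y20, 68Q17, 90C53

## 1. Introduction.

We study a sequence of linear systems

$$K_t(p)=A_tp-b_t=0,\qquad t=1,\dots,N, \tag{1.1}$$

with nonsingular $A_t\in\mathbb R^{n\times n}$ and solutions $p_t^*$. During step $t$ we may evaluate $K_t$ anywhere, and we must give an answer before step $t+1$ begins. Neither $A_t$ nor $b_t$ is given, products with $A_t^T$ are unavailable, and we are not told how $K_t$ differs from $K_{t-1}$.

The cost of a method is its number of evaluations, or *calls*. Arithmetic is exact, and storage and dense linear algebra are free.

For $N=1$ this is the setting of Haelterman, Degroote, Van Heule, and Vierendeels, who analyzed the quasi-Newton least squares method (QN-LS) [7] and related its inverse form (QN-ILS) to GMRes [8]. In simulations, however, these methods are run once per time step, and much of their efficiency comes from reusing secant columns of earlier steps [4, 6]. Those columns belong to other matrices and are therefore wrong. We ask how much they are worth, and whether another method could make better use of the past.

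Suppose that $[A_t\,|\,b_t]$ changes by rank at most $r$ per step. Solving each system afresh can take $n$ calls. The standard remedy is to measure the whole matrix every $m$ steps and to precondition GMRes with its inverse. This guarantees about $n/m+mr/2$ calls per system, which is about $\sqrt{2nr}$ for the best $m$. We know of no better guarantee in the literature. We prove the following.

1. QN-LS with reuse, which discards the oldest column whenever the columns become dependent, solves all systems exactly with at most
$$N+n+(N-1)\,r\left(2+\log_2\frac nr\right) \tag{1.2}$$
calls (Theorem 3.4). It has no parameters, and $r$ may be the mean rank of the changes. The same holds for QN-ILS if it does not stagnate (Theorem 3.5).

2. No transpose-free method that returns exact solutions improves on this long-run cost by more than a constant factor, or by more than $2+o(1)$ as $n/r\to\infty$ (Theorem 4.3 and Corollary 4.4). With transposes the logarithm disappears.

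3. Suppose that $\|A_t^{-1}\|\le\beta$, that the matrices are fixed in advance, and that each change is the sum of a matrix of rank at most $r$ and a matrix of nuclear norm at most $r/\beta$. A randomized method that knows $r$ then reaches relative residual $\varepsilon$ with an expected $O(rL^6+L\log(2/\varepsilon))$ calls per system in the long run, where $L\approx\log_2(2n/r)$ (Theorem 5.4). No bound on $\|A_t\|$ is needed.

Krylov subspace recycling [11, 15] also addresses (1.1), but we know of no amortized bound of this kind for it. The lower bounds of Dereziński, Epperly, and Meyer [5] and of Chen et al. [3] include transpose-free methods and concern a single system. Dynamic inversion [14] and inverse maintenance [10] assume that the changes are given, and they count arithmetic.

Several of our tools are borrowed. The dyadic counting in sections 3 and 4 adapts the information transfer method of Pătraşcu and Demaine [12], with subspaces in place of memory cells. Conditioning a Gaussian matrix on adaptive queries is standard; see, e.g., [2]. Section 5 uses the binary scheme of Bentley and Saxe [1] and a randomized range finder [9], and it probes differences over dyadic intervals as in dynamic trace estimation [17].

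Section 2 fixes the model and collects two probabilistic facts. Section 3 analyzes the quasi-Newton methods, section 4 proves the lower bound, and section 5 treats drift of full rank. Section 6 illustrates the results.

## 2. Introductory definitions and theorems.

We write $\mathcal R(\cdot)$ for the range, $\mathcal N(\cdot)$ for the null space, $Z^+$ for the pseudoinverse, and $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_*$ is the sum of the singular values $\sigma_1\ge\sigma_2\ge\cdots$. A *Gaussian matrix* has independent standard normal entries.

Put $\mathbf K_t=[A_t\,|\,-b_t]$, so that $K_t(p)=\mathbf K_t(p,1)$. By convention $A_0=-I$ and $b_0=p_0^*=0$.

**Definition 2.1.** *The change at step $t$ has range $\mathcal U_t=\mathcal R(\mathbf K_t-\mathbf K_{t-1})$ and rank $r_t=\dim\mathcal U_t$. We write $\mathcal U(a,b]=\mathcal U_{a+1}+\dots+\mathcal U_b$.*

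In particular,

$$\mathcal R(A_b-A_a)\subset\mathcal U(a,b],\qquad 0\le a\le b. \tag{2.1}$$

**Definition 2.2.** *A call in step $t$ submits a vector $z\in\mathbb R^{n+1}$ and receives $\mathbf K_tz$. A transpose-free method chooses its calls, the end of each step, and its outputs as measurable functions of a random seed and the answers received so far.*

*For integers $1\le r\le n$, consider the methods that almost surely solve (1.1) exactly whenever $r_t\le r$ for all $t\ge2$. The number $C(n,r)$ is the infimum, over these methods, of the limit superior as $N\to\infty$ of the worst-case expected number of calls divided by $N$.*

Both $A_tx$ and $A_tx-b_t$ are thus admitted as calls. Our algorithms use only the second form.

**Lemma 2.3.** *Let $V\in\mathbb R^{(n+1)\times s}$ be Gaussian and independent of a $\sigma$-field $\mathcal F_0$. Let $z_k$ be $\mathcal F_{k-1}$-measurable, and let $\mathcal F_k$ be generated by $\mathcal F_{k-1}$ and $V^Tz_k$. Suppose that vectors $y,v$, a matrix $U\in\mathbb R^{n\times s}$ of rank $s$, and a subspace $\mathcal S$ of dimension less than $s$ are $\mathcal F_k$-measurable. Then, almost surely,*

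$$y\notin\operatorname{span}\{z_1,\dots,z_k\}\quad\Longrightarrow\quad v+UV^Ty\notin\mathcal S .$$

*Proof.* Let $P_k$ be the orthogonal projector onto $\operatorname{span}\{z_1,\dots,z_k\}$. We claim that, given $\mathcal F_k$, the columns of $(I-P_k)V$ are independent standard Gaussian vectors in $\mathcal R(I-P_k)$.

This holds for $k=0$. If $P_{k+1}=P_k$, nothing is learned. Otherwise $P_{k+1}=P_k+qq^T$ for an $\mathcal F_k$-measurable unit vector $q$. Given $\mathcal F_k$, the quantities $q^TV$ and $(I-P_{k+1})V$ are independent, and $\mathcal F_{k+1}$ reveals only the first. The claim follows by induction.

If $(I-P_k)y\ne0$, then $V^Ty$ therefore has a conditional density on $\mathbb R^s$. The set $\{x:v+Ux\in\mathcal S\}$ is empty or a proper affine subspace, so it has measure zero. □

**Theorem 2.4** (see [9, Corollary 10.9]). *Let $\Delta\in\mathbb R^{n\times n}$ be fixed, let $k\ge2$, $q\ge4$, $k+q\le n$, and let $\Omega\in\mathbb R^{n\times(k+q)}$ be Gaussian. With probability at least $1-6e^{-q}$,*

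$$\|(I-P_{\mathcal R(\Delta\Omega)})\Delta\|\le\Big(1+17\sqrt{1+k/q}\Big)\sigma_{k+1}(\Delta)+\frac{8\sqrt{k+q}}{q+1}\Big(\sum_{j>k}\sigma_j(\Delta)^2\Big)^{1/2}.$$

**Corollary 2.5.** *Let $\Delta=X+S$ with $\operatorname{rank}X\le k_0$ and $\|S\|_*\le k_0$, where $k_0$ is a positive integer. Let $\max\{4,2k_0\}\le k\le n/2$, and let $\Omega\in\mathbb R^{n\times2k}$ be Gaussian. With probability at least $1-6e^{-k}$,*

$$\|(I-P_{\mathcal R(\Delta\Omega)})\Delta\|\le 67k_0/k .$$

*Proof.* We have $\sigma_{j+k_0}(\Delta)\le\sigma_j(S)\le k_0/j$. Hence $\sigma_{k+1}(\Delta)\le2k_0/k$ and $\sum_{j>k}\sigma_j(\Delta)\le k_0$. It follows that $\sum_{j>k}\sigma_j(\Delta)^2\le2k_0^2/k$. Theorem 2.4 with $q=k$ gives the bound $(2+34\sqrt2+16)k_0/k\le67k_0/k$. □

## 3. The quasi-Newton least squares method with reuse.

### 3.1. Construction of the algorithm.

The method keeps a list of pairs $(z_j,y_j)$. Each pair has a *stamp* $\tau_j$, the step in which it was obtained, so that $y_j=A_{\tau_j}z_j$. We call $z_j$ the input and $y_j$ the image. The stored inputs are linearly independent.

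If $Z$ and $Y$ contain the inputs and images as columns, the approximate Jacobian of [7] is

$$\hat K'=YZ^+-(I-ZZ^+). \tag{3.1}$$

It equals $-I$ for an empty list.

**Algorithm 3.1.** *QN-LS with reuse.* Start with an empty list. For $t=1,\dots,N$:

1. Compute $c_t=-K_t(p_{t-1}^*)$.
2. While $c_t$ is not in the span of the images with stamp $t$:
   - a. If $\hat K'$ is nonsingular, solve $\hat K'w=c_t$. Otherwise take $w\ne0$ with $\hat K'w=0$.
   - b. Compute $y=K_t(p_{t-1}^*+w)+c_t=A_tw$.
   - c. If $w$ is a combination of the stored inputs, delete the oldest pair whose coefficient is nonzero.
   - d. Store $(w,y)$ with stamp $t$.
3. Write $c_t=\sum_{\tau_j=t}\alpha_jy_j$ and return $p_{t-1}^*+\sum_{\tau_j=t}\alpha_jz_j$.

The vector returned is $p_t^*$, because step 3 uses only pairs that are exact for $A_t$. If $\hat K'$ is nonsingular, then $p_{t-1}^*+w$ is the usual quasi-Newton iterate $p-(\hat K')^{-1}K_t(p)$ from the latest point $p$. Step 2c is the exact-arithmetic form of filtering the columns in newest-first order; cf. [6].

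The calls in step 2b will be called *inner calls*. The *reach* of an inner call is the stamp of the pair that it deletes, or $0$ if it deletes none.

### 3.2. General theorems regarding QN-LS with reuse.

**Lemma 3.1.** *After each pass through the loop, and for each $\tau\ge1$, the stored inputs with stamp at least $\tau$ form a basis of the span of all inputs used since the start of step $\tau$.*

*Proof.* We use induction over the inner calls. Consider a call in step $t$ with input $w$ and reach $\sigma$. If $\tau\le\sigma$, then $w$ already lies in the span in question, and steps 2c and 2d exchange one basis vector for $w$. If $\sigma<\tau\le t$, then $w$ lies outside that span and is added to its basis, from which nothing is deleted. □

The next lemma shows that an iterate built from recent columns can only be spoiled by recent changes.

**Lemma 3.2.** *An inner call in step $t$ has reach $\tau<t$, and its image satisfies*

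$$y=A_tw\in\mathcal U(\tau,t]. \tag{3.2}$$

*Each step ends after at most $n$ inner calls.*

*Proof.* We have $w\ne0$ and $\hat K'w=\gamma c_t$ with $\gamma\in\{0,1\}$. If the reach were $t$, then $w$ would be a combination of inputs with stamp $t$, so that $A_tw=\gamma c_t$. For $\gamma=0$ this contradicts the nonsingularity of $A_t$. For $\gamma=1$ it contradicts the loop condition. Thus $\tau<t$.

Consequently, no pair with stamp $t$ is deleted in step $t$. The inputs of these pairs are independent, so there are at most $n$ of them.

Now write $w=\sum_j\alpha_jz_j+w_\perp$, with $w_\perp$ orthogonal to the stored inputs. By (3.1) and $A_0=-I$,

$$A_tw=\gamma c_t+\sum_j\alpha_j(A_t-A_{\tau_j})z_j+(A_t-A_0)w_\perp .$$

Here $c_t=-(K_t-K_{t-1})(p_{t-1}^*)\in\mathcal U_t$. Moreover, $\alpha_j\neq0$ implies $\tau_j\ge\tau$, and $w_\perp\ne0$ implies $\tau=0$. Hence (3.2) follows from (2.1). □

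**Lemma 3.3.** *Let $0\le a\le m<b\le N$. At most $\dim\mathcal U(a,b]$ of the inner calls in steps $m+1,\dots,b$ have reach in $[a,m]$.*

*Proof.* Consider such a call, made in step $t$ with input $w$. Its reach is at most $m$. By Lemma 3.1, $w$ is therefore outside the span of the earlier inputs used since the start of step $m+1$. Hence the inputs of all these calls are linearly independent.

Its reach is also at least $a$, so (3.2) and (2.1) give

$$A_bw=A_tw+(A_b-A_t)w\in\mathcal U(a,b].$$

Since $A_b$ is nonsingular, the result follows. □

**Theorem 3.4.** *Let $N\ge2$, let all $A_t$ be nonsingular, and put $R=r_2+\dots+r_N$ and $\bar r=R/(N-1)$. Algorithm 3.1 solves all the systems exactly, and its number of calls is at most*

$$N+\min\{n,r_1+R\}+R\,\min\Big\{\lceil\log_2N\rceil,\ 2+\log_2\frac n{\bar r}\Big\}. \tag{3.3}$$

*The last term is read as zero if $R=0$.*

*Proof.* Step 1 accounts for $N$ calls. By Lemma 3.3 with $a=m=0$ and $b=N$, at most $\min\{n,r_1+R\}$ inner calls have reach $0$.

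Consider any other inner call, made in step $t$ with reach $\tau\in[1,t-1]$. Assign it to the unique $m\in[\tau,t-1]$ that is divisible by the highest power of two, say $2^\nu$. The numbers $m\pm2^\nu$ are divisible by $2^{\nu+1}$, so they lie outside $[\tau,t-1]$. Therefore

$$m-2^\nu<\tau\le m<t\le m+2^\nu .$$

By Lemma 3.3, the number of calls assigned to $m$ is at most

$$\dim\mathcal U\big(m-2^\nu+1,\ \min\{N,m+2^\nu\}\big]. \tag{3.4}$$

Fix $\nu$ and let $m$ run over the odd multiples of $2^\nu$ below $N$. The intervals in (3.4) are disjoint and contained in $[2,N]$, so the dimensions add up to at most $R$. Also, there are at most $(N-1)2^{-\nu}$ such $m$, and each dimension is at most $n$. Thus at most $R\min\{1,x2^{-\nu}\}$ calls belong to this $\nu$, where $x=n/\bar r\ge1$.

Only $\lceil\log_2N\rceil$ values of $\nu$ occur, which gives the first bound in the minimum. For the second, write $x=2^{k+f}$ with integer $k$ and $0\le f<1$. Then

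$$\sum_{\nu\ge0}\min\{1,x2^{-\nu}\}=k+1+2^f\le2+\log_2x. \qquad\square$$

The function $u\mapsto u(2+\log_2(n/u))$ increases on $(0,n]$. Hence (1.2) holds whenever $\bar r\le r\le n$. The other alternatives in (3.3) give a bound that does not involve $n$ at all.

*Remark.* The proof is deterministic, so each system may depend on everything that happened before it. It also remains valid if pairs with the same stamp are replaced by independent combinations of themselves. It therefore does not matter whether an implementation stores differences with the first, the previous, or the latest iterate of a time step.

### 3.3. The inverse least squares method.

QN-ILS with reuse [4, 8] is obtained from Algorithm 3.1 by two changes. In step 2a we take

$$w=\hat M'c_t,\qquad \hat M'=ZY^+-(I-YY^+).$$

In step 2c we expand $y$ in the stored images instead of expanding $w$ in the stored inputs. The reach is defined as before.

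We say that an inner call *stagnates* if, for some $\tau\in[1,t]$, its image lies in the span of the previously stored images with stamp at least $\tau$, while $c_t$ does not. For a single system this is the familiar breakdown that accompanies stagnation of GMRes [13, 16].

**Theorem 3.5.** *If no inner call stagnates, Theorem 3.4 also holds for QN-ILS with reuse.*

*Proof.* By the loop condition and the absence of stagnation, a new image is never in the span of the images with stamp $t$. Thus it is nonzero, and the reach $\tau$ is less than $t$. Lemma 3.1 holds with images in place of inputs, and each step again terminates.

Write $c_t=\sum_j\alpha_jy_j+c_\perp$, with $c_\perp$ orthogonal to the stored images. Then $w=\sum_j\alpha_jz_j-c_\perp$, and

$$y=A_tw=c_t+\sum_j\alpha_j(A_t-A_{\tau_j})z_j-(A_t-A_0)c_\perp .$$

If $\tau\ge1$, the absence of stagnation gives $c_\perp=0$, and $\alpha_j=0$ whenever $\tau_j<\tau$. Hence $y\in\mathcal U(\tau,t]$ in all cases.

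The calls counted in Lemma 3.3 now have linearly independent images, all lying in $\mathcal U(a,b]$. That lemma therefore holds, and the proof of Theorem 3.4 applies unchanged. □

## 4. Comparing QN-LS with all transpose-free methods.

### 4.1. A random sequence of systems.

Fix $1\le r\le n$. Let $U_t\in\mathbb R^{n\times r}$ and $V_t\in\mathbb R^{(n+1)\times r}$ be independent Gaussian matrices, and put

$$\mathbf K_t=\mathbf K_{t-1}+U_tV_t^T,\qquad t=1,\dots,N. \tag{4.1}$$

Each $\det A_t$ is a nonzero polynomial in the Gaussian entries. Almost surely, therefore, every $A_t$ is nonsingular, every $\mathbf K_t$ is onto, and $\mathcal N(\mathbf K_t)$ is spanned by $(p_t^*,1)$. Any $n$ or fewer columns of the matrices $U_t$ are also independent almost surely.

Fix a transpose-free method. We say that it *succeeds* if it returns $p_t^*$ for every $t$. At the end of each step we add a fictitious call at $(p_t,1)$, where $p_t$ is the output.

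For an interval of steps $I=[a,b]$, let $\mathcal Q_I$ be the span of the vectors submitted during $I$, including the fictitious ones. Put $U_I=[U_a|\dots|U_b]$ and $V_I=[V_a|\dots|V_b]$, and define

$$\mathcal W_I=\{z\in\mathbb R^{n+1}:\mathbf K_\tau z\in\mathcal R(U_I)\},\qquad a-1\le\tau\le b. \tag{4.2}$$

By (4.1), this space does not depend on the choice of $\tau$. Its dimension is $r|I|+1$ if $r|I|\le n$.

If $J$ immediately follows $I$, we can use $\tau=\max I$ for each of $I$, $J$, and $I\cup J$. Since $\mathbf K_\tau$ is onto, we obtain

$$\mathcal W_{I\cup J}=\mathcal W_I+\mathcal W_J. \tag{4.3}$$

We will apply Lemma 2.3 in the following way, which we call *conditioning outside $I$*. We take $V=V_I$. The field $\mathcal F_0$ is generated by the seed, all $U_t$, and all $V_t$ with $t\notin I$. The vectors $z_1,z_2,\dots$ are those submitted from the start of $I$ onward, and $\mathcal M_k=\operatorname{span}\{z_1,\dots,z_k\}$.

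The answer to the $k$th call is determined by $\mathcal F_{k-1}$ and $V_I^Tz_k$. By induction, $z_k$ and the number of its step are $\mathcal F_{k-1}$-measurable, as the lemma requires. All choices of vectors below can be made measurably by Gram–Schmidt orthogonalization and pseudoinverses.

### 4.2. Directions that must be evaluated twice.

**Lemma 4.1.** *Almost surely, if the method succeeds, then $\mathcal W_I\subset\mathcal Q_I$ for every interval $I$.*

*Proof.* By (4.3) it suffices to treat $I=\{t\}$. Condition outside $I$. The space $\mathcal W_I$ has dimension $r+1$, and it is $\mathcal F_0$-measurable, as we see by taking $\tau=t-1$ in (4.2).

Each call increases $\dim(\mathcal W_I\cap\mathcal M_k)$ by at most one. When the $k$th call does so, choose an $\mathcal F_{k-1}$-measurable vector $y\in(\mathcal W_I\cap\mathcal M_k)\setminus\mathcal M_{k-1}$. We have

$$\mathbf K_ty=\mathbf K_{t-1}y+U_tV_t^Ty .$$

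The images of the previously chosen vectors are $\mathcal F_{k-1}$-measurable. By Lemma 2.3, the images remain independent almost surely as long as at most $r$ vectors have been chosen.

Hence $\mathbf K_t$ is injective on $\mathcal W_I\cap\mathcal Q_I$ whenever this space has dimension at most $r$. On success the space contains the null vector $(p_t^*,1)$, so its dimension is $r+1$. □

**Lemma 4.2.** *Let $J$ immediately follow $I$, with $|I|=|J|$ and $s=r|I|\le n$. Almost surely, if the method succeeds and $\dim\mathcal Q_I\le n+1-s$, then*

$$\dim(\mathcal Q_I\cap\mathcal Q_J)\ge s+1 .$$

*Proof.* Write $I=[a,m]$ and condition outside $I$. The space $\mathcal W=\mathcal W_{I\cup J}$ is $\mathcal F_0$-measurable, as we see by taking $\tau=a-1$. We say that a call made during $J$ is *new* if it increases $\dim(\mathcal W\cap\mathcal M_k)$.

We first attach a vector to each new call. If the $k$th call is new, choose $y\in(\mathcal W\cap\mathcal M_k)\setminus\mathcal M_{k-1}$, and write

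$$y=y'+y'',\qquad \mathbf K_{a-1}y=U_I\xi+U_J\zeta .$$

Here $y'\in\mathcal Q_I$, and $y''$ is a combination of the vectors submitted during $J$ up to and including $z_k$. All these quantities are $\mathcal F_{k-1}$-measurable. Since $\mathbf K_m=\mathbf K_{a-1}+U_IV_I^T$, we may define

$$g=\mathbf K_my''-U_J\zeta=(U_I\xi-\mathbf K_my')+U_IV_I^Ty. \tag{4.4}$$

The term in parentheses is $\mathcal F_{k-1}$-measurable because $y'\in\mathcal M_{k-1}$. So are the vectors $g$ attached to earlier new calls. By Lemma 2.3, the vectors $g$ remain independent almost surely as long as there are at most $s$ of them.

Next we count the new calls. The space $\mathbf K_m\mathcal Q_I$ is determined by the end of step $m$, so it is independent of $U_J$. Almost surely, therefore, if its dimension is at most $n-s$, then adding $\mathcal R(U_J)$ increases that dimension by $s$.

Now assume success and $\dim\mathcal Q_I\le n+1-s$. By Lemma 4.1, the spaces $\mathcal Q_I$ and $\mathcal Q_J$ both contain $\mathcal N(\mathbf K_m)$. In particular $\dim\mathbf K_m\mathcal Q_I\le n-s$. The same lemma gives $\mathcal W\subset\mathcal Q_I+\mathcal Q_J$. The number of new calls is thus

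$$\dim\mathcal W-\dim(\mathcal W\cap\mathcal Q_I)=\dim(\mathbf K_m\mathcal W+\mathbf K_m\mathcal Q_I)-\dim\mathbf K_m\mathcal Q_I\ge s .$$

Finally, Lemma 4.1 gives $\mathcal R(U_I)\subset\mathbf K_m\mathcal Q_I$ and $\mathcal R(U_J)\subset\mathbf K_m\mathcal Q_J$. The two expressions in (4.4) then show that every $g$ lies in $\mathbf K_m\mathcal Q_I\cap\mathbf K_m\mathcal Q_J$. This intersection consequently has dimension at least $s$. Both $\mathcal Q_I$ and $\mathcal Q_J$ contain the one-dimensional null space of $\mathbf K_m$, so the claim follows. □

### 4.3. The lower bound.

**Theorem 4.3.** *Let $1\le r\le n$. Let $h=0$, or let $h$ be a positive integer with*

$$(h+5)\,2^{h-1}r\le n. \tag{4.5}$$

*Apply any transpose-free method to (4.1). Almost surely, if it solves all $N$ systems exactly, then its number of calls is at least*

$$\lfloor N2^{-h}\rfloor\,2^h\,r\Big(1+\frac h2\Big).$$

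*Proof.* It suffices to show that an interval $H$ of $2^h$ steps contains at least $2^hr(1+h/2)$ genuine calls. We discard the finitely many exceptional null sets and assume success. Bisect $H$ repeatedly, down to single steps.

Suppose first that some left half $I$ has $\dim\mathcal Q_I>n+1-r|I|$. There are $2^h$ fictitious calls in $H$. By (4.5), the number of genuine calls is then at least

$$n-2^{h-1}r-2^h\ge(h+2)2^{h-1}r,$$

as required.

Otherwise Lemma 4.2 applies to every bisection. We add the identities

$$\dim\mathcal Q_I+\dim\mathcal Q_J=\dim\mathcal Q_{I\cup J}+\dim(\mathcal Q_I\cap\mathcal Q_J)$$

over all bisections. Lemma 4.1 gives $\dim\mathcal Q_H\ge2^hr+1$, and we find

$$\sum_{t\in H}\dim\mathcal Q_{\{t\}}\ge2^hr+1+\sum_{i=0}^{h-1}2^{h-i-1}(2^ir+1)=2^hr\Big(1+\frac h2\Big)+2^h .$$

The left side is at most the number of calls in $H$. Subtracting the fictitious ones proves the theorem. □

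**Corollary 4.4.** *For $1\le r\le n$ we have $C(n,r)=\Theta(r\log(2n/r))$, with absolute constants. As $n/r\to\infty$,*

$$\Big(\frac12-o(1)\Big)r\log_2\frac nr\ \le\ C(n,r)\ \le\ 1+r\Big(2+\log_2\frac nr\Big),$$

*and Algorithm 3.1 satisfies the upper bound.*

*Proof.* The upper bound holds for all $n$ and $r$ by Theorem 3.4. Theorem 4.3 gives $C(n,r)\ge r(1+h/2)$ for the largest admissible $h$. This $h$ is nonnegative, and it equals $\log_2(n/r)-\log_2\log_2(n/r)+O(1)$ as $n/r\to\infty$. □

*Remark.* The logarithm is the price of working without transposes. Suppose that they are available, that the sequence is fixed in advance, and that $A_{t-1}$ is known. Then $r$ products with Gaussian vectors almost surely reveal the range of $A_t-A_{t-1}$. Another $r$ transposed products with a basis of that range reveal the change itself; cf. [9]. With one more call for $b_t$, a total of $2r+1$ calls per system suffices.

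## 5. Adding a drift of full rank.

Theorem 3.4 gives no gain when the changes have full rank, however small they are. We now show that polylogarithmic overhead is still possible in that case. The method keeps an approximate block triangular form of $A_t$ in which only the diagonal blocks are known. The other blocks may be arbitrarily large and are supplied by calls.

Throughout this section, one call $K_t(0)=-b_t$ is made in each step, after which every call gives a product with $A_t$.

### 5.1. Triangular models.

**Definition 5.1.** *A model of depth $d$ for $A$ consists of two orthogonal decompositions*

$$\mathbb R^n=\mathcal Z_0\oplus\dots\oplus\mathcal Z_d=\mathcal Y_0\oplus\dots\oplus\mathcal Y_d,\qquad\dim\mathcal Z_j=\dim\mathcal Y_j\ge0,$$

*and a splitting $A=B+C+E$ such that*

$$B\mathcal Z_j\subset\mathcal G_j:=\mathcal Y_j\oplus\dots\oplus\mathcal Y_d .$$

*The decompositions, the matrix $C$, and the diagonal blocks $D_j=P_{\mathcal Y_j}B|_{\mathcal Z_j}$ are known. The matrices $B$ and $E$ need not be. We put $\mathcal G_{d+1}=\{0\}$.*

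A *sweep* for $Ax=g$ computes

$$x_j=D_j^{-1}P_{\mathcal Y_j}\Big(g-\sum_{i<j}Ax_i\Big),\quad j=0,\dots,d,\qquad x=x_0+\dots+x_d .$$

It needs $d+1$ products, and these also give the residual $g-Ax$.

**Lemma 5.2.** *If $\|A^{-1}\|\le1$ and $(d+1)\|C+E\|\le1/3$, then all $D_j$ are nonsingular, and a sweep gives $\|g-Ax\|\le\|g\|/2$.*

*Proof.* Define the block triangular matrix $\tilde B$ by $\tilde Bz=D_jz+P_{\mathcal G_{j+1}}Az$ for $z\in\mathcal Z_j$. Then

$$A-\tilde B=\sum_{j=0}^d(I-P_{\mathcal G_{j+1}})(C+E)P_{\mathcal Z_j},$$

so $\|A-\tilde B\|\le1/3$. Hence $\tilde B$ and its diagonal blocks are nonsingular, and $\|\tilde B^{-1}\|\le3/2$. The sweep is forward substitution for $\tilde Bx=g$. Therefore $\|g-Ax\|=\|(\tilde B-A)x\|\le\|g\|/2$. □

In the next lemma the unknown error $E$ is multiplied only by orthogonal projectors, as in the monotonicity theorem [8, Theorem 2.10]. Observed errors that would destroy the triangular form are moved into $C$.

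**Lemma 5.3.** *Suppose that we have a model of depth $d$ for $A$ and a subspace $\mathcal U$ of dimension at most $m$. With at most $(d+1)m$ products with another matrix $A'$, we can construct a model of depth $d+1$ for $A'$ such that*

$$\|E'\|\le\|E\|+\theta,\qquad\|C'\|\le\|C\|+(d+1)(\|E\|+\theta),$$

*where $\theta=\|(I-P_{\mathcal U})(A'-A)\|$.*

*Proof.* Add $P_{\mathcal U}(A'-A)$ to $B$ and $(I-P_{\mathcal U})(A'-A)$ to $E$. Then $A'=B+C+E$, and $\|E\|$ has grown by at most $\theta$.

For $0\le j\le d+1$, put $\mathcal G'_j=\mathcal G_j+\mathcal U$, and let $\mathcal Y'_j$ be the orthogonal complement of $\mathcal G'_{j+1}$ in $\mathcal G'_j$, with $\mathcal G'_{d+2}=\{0\}$. For $z\in\mathcal Z_j$ we have $Bz-D_jz\in\mathcal G'_{j+1}$. Hence $B\mathcal Z_j\subset\mathcal G'_j$, and $P_{\mathcal Y'_j}B$ is known on $\mathcal Z_j$.

We restore the equality of dimensions by passing subspaces down the blocks. Start with $\mathcal X_0=\{0\}$. For $j=0,\dots,d$, suppose that we have a subspace $\mathcal X_j\subset\mathcal Z_0\oplus\dots\oplus\mathcal Z_{j-1}$ on which $P_{\mathcal Y'_j}B$ is known, and that

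$$\dim\mathcal X_j=\dim\mathcal G'_j-\dim\mathcal G_j,\qquad B\mathcal X_j\subset\mathcal G'_j .$$

The known map $P_{\mathcal Y'_j}B:\mathcal Z_j\oplus\mathcal X_j\to\mathcal Y'_j$ has a null space of dimension at least

$$\dim\mathcal Z_j+\dim\mathcal X_j-\dim\mathcal Y'_j=\dim\mathcal G'_{j+1}-\dim\mathcal G_{j+1}.$$

This number is at most $m$. Choose $\mathcal X_{j+1}$ of exactly this dimension inside the null space. Let $\mathcal Z'_j$ be its orthogonal complement in $\mathcal Z_j\oplus\mathcal X_j$. Then $\dim\mathcal Z'_j=\dim\mathcal Y'_j$, the $j$th new diagonal block is known, and $B\mathcal X_{j+1}\subset\mathcal G'_{j+1}$.

Now apply $A'$ to a basis of $\mathcal X_{j+1}$. With $P=P_{\mathcal X_{j+1}}$ and $\Pi=P_{\mathcal G'_{j+1}}$, make the simultaneous replacements

$$B\leftarrow B+\Pi EP,\qquad C\leftarrow C+(I-\Pi)EP,\qquad E\leftarrow E(I-P). \tag{5.1}$$

The sum of the three matrices is still $A'$. The increment of $C$ equals $(I-\Pi)(A'-C)P$, and the new $BP$ equals $\Pi(A'-C)P$, so both are known. The matrix $B$ is unchanged on $\mathcal Z'_0,\dots,\mathcal Z'_j,\mathcal Z_{j+1},\dots,\mathcal Z_d$, since these spaces are orthogonal to $\mathcal X_{j+1}$. The induction can therefore continue.

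We finish by setting $\mathcal Z'_{d+1}=\mathcal X_{d+1}$. Each of the $d+1$ updates (5.1) costs at most $m$ products, does not increase $\|E\|$, and increases $\|C\|$ by at most the current $\|E\|$. □

### 5.2. The algorithm and its cost.

Given an integer $1\le r\le n$ and a tolerance $0<\varepsilon<1$, put

$$L=\max\{1,\lceil\log_2(n/r)\rceil\},\qquad k_\ell=804\,L^42^\ell r .$$

**Algorithm 5.1.** *Reuse under drift.* For $t=1,\dots,N$:

1. If $2^L$ divides $t-1$, measure $A_t$ with $n$ products. This gives a model of depth $0$ with $C=E=0$.
2. Otherwise, let $2^\ell$ be the highest power of two dividing $t-1$, and put $s=t-2^\ell$.
   - a. If $2k_\ell>n$, take $\mathcal U=\mathbb R^n$. If not, take $\mathcal U=\mathcal R(A_t\Omega_t-A_s\Omega_t)$, where the Gaussian matrix $\Omega_t\in\mathbb R^{n\times2k_\ell}$ was drawn and multiplied by $A_s$ during step $s$.
   - b. Apply Lemma 5.3 to the stored model for $A_s$ to obtain a model for $A_t$.
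3. Starting from $p_t=0$, apply sweeps to the residual until $\|K_t(p_t)\|\le\varepsilon\|b_t\|$. If a diagonal block is singular, or if a sweep fails to halve the residual, measure $A_t$ and solve directly.

**Theorem 5.4.** *Let $A_1,\dots,A_N$ be fixed in advance. Suppose that, for some $\beta>0$, we have $\|A_t^{-1}\|\le\beta$ for all $t$ and*

$$A_t-A_{t-1}=X_t+S_t,\qquad\operatorname{rank}X_t\le r,\qquad\beta\|S_t\|_*\le r\qquad(t\ge2).$$

*For arbitrary $b_t$, Algorithm 5.1 returns vectors with $\|K_t(p_t)\|\le\varepsilon\|b_t\|$. Its expected number of calls is*

$$O\Big(n+N\big(rL^6+L\log(2/\varepsilon)\big)\Big),$$

*with an absolute constant.*

*Proof.* Step 3 guarantees the accuracy. The cost does not change if all matrices are multiplied by a common positive number, so we may take $\beta=1$.

The difference $A_t-A_s$ in step 2 is the sum of a matrix of rank at most $2^\ell r$ and a matrix of nuclear norm at most $2^\ell r$. By Corollary 2.5,

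$$\|(I-P_{\mathcal U})(A_t-A_s)\|\le\theta:=\frac1{12L^4}, \tag{5.2}$$

except with probability at most $6e^{-804L}$. If $\mathcal U=\mathbb R^n$, then (5.2) is trivial.

The model for $A_t$ descends from an exact model through $d\le L$ applications of Lemma 5.3, one for each nonzero binary digit of $(t-1)\bmod2^L$. Suppose that (5.2) holds in all of them. Then $\|E\|\le d\theta$ and $\|C\|\le\sum_{i=1}^di^2\theta\le d^3\theta$. Hence

$$(d+1)\|C+E\|\le4L^4\theta=\frac13 .$$

By Lemma 5.2, step $t$ then needs no direct solution.

The expected cost of direct solutions is thus at most $6Le^{-804L}n\le r$ per step, because $n\le2^Lr$. The sweeps cost at most $(L+1)\lceil\log_2(1/\varepsilon)\rceil$ calls per step. Step 1 costs at most $(1+N2^{-L})n\le n+Nr$ calls in total.

Each $\ell\in\{0,\dots,L-1\}$ occurs in step 2 at most $N2^{-\ell}$ times. Each occurrence costs at most $2k_\ell(L+2)$ calls, including the products made in step $s$. These costs add up to $O(NrL^6)$.

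Finally, some probes may be prepared for steps after $N$. There is at most one such probe for each $\ell$ with $2k_\ell\le n$, so together they cost at most $2n$ calls. □

## 6. Some illustrative examples.

The figures below are evaluations of the bounds, not numerical experiments.

### 6.1. Rank-one changes.

Take $n=2^{20}$ and $r=1$. GMRes with a periodically refreshed exact preconditioner guarantees about $1450$ calls per system. Algorithm 3.1 needs at most $23$ calls per system in the long run. Theorem 4.3 with $h=16$ shows that no transpose-free method can guarantee fewer than $9$.

### 6.2. Local changes inside a black-box solver.

Suppose that a solver determines internal variables $u$ from $F_tu=Gp+f_t$ and returns the interface residual $K_t(p)=Hu-p$. Assume that $F_t$ and $A_t=HF_t^{-1}G-I$ are nonsingular.

Let at most $k$ internal equations change per step, for instance because a contact closes or an element fails. Then $F_t^{-1}-F_{t-1}^{-1}$ has rank at most $k$, and $r_t\le k+1$ for $t\ge2$, whatever the loads $f_t$. The change in $A_t$ is in general dense, may be large, and is not reported to the coupling code. Theorem 3.4 nevertheless bounds the long-run cost by $1+(k+1)(2+\log_2(n/(k+1)))$ solver calls per step, provided that $k<n$.

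### 6.3. Smooth drift.

Let $A_t=A(t\delta)$ with time step $\delta$, where $\|A(\cdot)^{-1}\|\le\beta$ and $\|A'(\cdot)\|_*\le\Lambda$. If $\beta\Lambda\delta\le1$, then Theorem 5.4 applies with $r=1$. The expected long-run cost per step is then $O(\log^6(2n)+\log(2n)\log(2/\varepsilon))$, with no further condition on the spectrum or the norm of $A_t$.

## 7. Conclusions.

Without transposes, solving a long sequence of systems exactly under hidden rank-$r$ changes costs $\Theta(r\log(2n/r))$ calls per system. QN-LS attains this order by keeping its old secant columns and removing the oldest dependent one, and so does QN-ILS when it does not stagnate. For drift of bounded nuclear norm, a separate randomized method achieves polylogarithmic overhead.

We have not determined the leading constant of $C(n,r)/(r\log_2(n/r))$, which lies asymptotically between $1/2$ and $1$. The lower bound concerns exact solutions only, and the powers of $L$ in Theorem 5.4 are not claimed to be optimal. Rounding errors, and in particular their effect on the dependence test in Algorithm 3.1, have not been analyzed.
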